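# The Dimension of Linear Value Representations in Partially Observable Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Representation-based reinforcement learning relies on features in which the optimal value function of every reward is linear. We study how many such features a POMDP needs when its last $L$ steps determine the belief. For a model with $d$ latent values and $A$ actions, we construct an $\varepsilon$-accurate representation whose dimension is polynomial in $d$ for fixed $A,L,\varepsilon$, whatever the observation space and horizon. We also prove a nearly matching lower bound. For fixed $L$, the optimal exponent of $d$ is $\tilde\Theta(1/\varepsilon)$ as a function of the accuracy and $\tilde\Theta(A^{L/2-1})$ as a function of the number of actions. The dimension can be doubly exponential in $L$, so the latent distribution is not the linear representation it was stated to be. Finally, features that depend on the model can be exponentially fewer than any fixed features of the belief.

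## 1 Introduction

In a Markov decision process (MDP) of rank $d$, one $d$-dimensional feature map makes the action-value functions of all rewards linear. This fact supports least-squares planning and optimistic exploration (Jin et al., 2020). It also explains why one can learn features from the dynamics alone (Agarwal et al., 2020; Ren et al., 2023).

In a partially observable MDP (POMDP), the optimal value is only convex in the belief (Smallwood & Sondik, 1973). Linearity returns if the last $L$ steps determine the hidden state, as in Efroni et al. (2022). Zhang et al. (2024) ask only that these steps determine the *belief*, so that the state may remain uncertain. They state that the distribution of the next latent variable is still an exact linear representation. Partial observability has since become part of the wider program of spectral representations (Gao et al., 2025).

That statement fails, as Section 3 shows. Two elementary representations remain. One assigns a feature to each window, which is impossible for rich observations. The other assigns a feature to each cell of a belief grid (Lovejoy, 1991), which is exponential in $d$. This leaves a basic question:

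> *How many features make **optimal values linear** under partial observability?*

We answer it up to explicit factors in the exponent. Let $\Lambda=A^{L/2-1}/\varepsilon$.

- We construct a **branching latent variable representation** of dimension $(dA/\varepsilon)^{k}$, where $k$ depends only on $A,L,\varepsilon$ (Section 4 and Theorem 1).
- We prove that **every** feature map needs dimension $d^{\Omega(\Lambda)}$ in the worst case, for large $d$ (Theorem 2). For fixed $L$, this matches $k$ in $A$, and separately in $\varepsilon$, up to logarithms.
- We show that fixed features of the belief need dimension $2^{d^{\Omega(1)}}$ in a setting where model-dependent features need only $d^{O(1)}$ (Theorem 3).
- We show that dimension polynomial in $d$ and $1/\varepsilon$ is impossible even if one asks only for small average error, or only for a good greedy action (Section 3).

## 2 Preliminaries

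A POMDP has countable state and observation spaces $\mathcal S,\mathcal O$, a set $\mathcal A$ of $A$ actions, and steps $h=0,\dots,H$. At step $h$ the agent sees $o_h\sim\mathbb O_h(\cdot|s_h)$ and chooses $a_h$. The model has *latent size* $d$ if

$$\mathbb P_h(s'|s,a)=\sum_{z=1}^d p_h(z|s,a)\,\mu_h(s'|z).$$

We write $z_{h+1}$ for the latent variable that generates $s_{h+1}$. Every model with at most $d$ states has latent size $d$.

A reward is a family $r_h:\mathcal O\times\mathcal A\to[0,1]$ with $\sum_h\sup r_h\le1$. For unnormalized rewards in $[0,1]$, replace $\varepsilon$ by $\varepsilon/(H+1)$ in the upper bounds. The window is $x_h=(o_{h-L+1},a_{h-L+1},\dots,o_h)$, truncated at step $0$.

**Definition 1 ($L$-decodability; Zhang et al., 2024).** A POMDP is $L$-decodable if, at every step, the conditional law of $s_h$ given the history is a function of $x_h$.

The optimal values can then be written as $V_h^*(x_h)$ and $Q_h^*(x_h,a_h)$. The conditional law of $z_{h+1}$ is a point $\beta_h(x_h,a_h)$ of the simplex $\Delta_d$.

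**Definition 2 (Linear representation).** Maps $\phi_h(x,a)\in\mathbb R^D$ form an $\varepsilon$-representation if, for every reward and every $h$, some $w\in\mathbb R^D$ satisfies

$$|Q_h^*(x_h,a)-r_h(o_h,a)-\langle\phi_h(x_h,a),w\rangle|\le\varepsilon$$

at all reachable $x_h$ and all $a$. Let $D(d,A,L,\varepsilon)$ be the least $D$ such that every $L$-decodable POMDP with latent size $d$ and $A$ actions has such a representation.

The features may depend on the model in any way, but not on the reward. Throughout, $d,A,L\ge2$ and $0<\varepsilon\le1/2$. The letters $c,C$ denote positive absolute constants whose values may change. A function on a product set $\Sigma^n$ has *degree* at most $k$ if it is a sum of functions of at most $k$ coordinates each.

## 3 Difficulties in Representing Values Linearly

Zhang et al. (2024) factor the law of $x_{h+L}$ given $(x_h,a_h)$ through $z_{h+1}$, using the moment matching policy of Efroni et al. (2022). That policy averages the original policy over the earlier history. It preserves the marginal law of $x_{h+L}$, but need not preserve the law conditional on $(x_h,a_h)$. The next example shows that other features cannot repair this cheaply.

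**Example 1.** Let $G=\mathbb F_2^b$ have $R$ elements. The first observation is a uniform $Y\in G^m$, and the hidden state is $(j,Y_j)$ for an independent uniform $j\in[m]$. This joint law defines the initial distribution and the emission. Action $a_0$ has no effect and $o_1$ is blank. After $a_1\in\{\pm1\}$, the final state $(j,Y_j,a_1)$ is observed. The model is 2-decodable and has $4mR$ states over its three steps.

For nontrivial characters $\chi_j:G\to\{\pm1\}$, pay $(1+a_1\chi_j(Y_j))/2$ at the last step. Then

$$Q_0^*(Y,a)=\frac12+\frac12\Big|\frac1m\sum_j\chi_j(Y_j)\Big|.\tag{1}$$

We need one Fourier coefficient. For $q=2s+2$ independent uniform signs,

$$\theta_q:=\mathbb E\Big[\Big|\frac1q\sum_e\xi_e\Big|\prod_e\xi_e\Big]=\frac{(-1)^s}{q\,4^s}\binom{2s}{s},\qquad|\theta_q|\ge\tfrac12q^{-3/2}.\tag{2}$$

Indeed, averaging over $\xi_q$ leaves $1/q$ times the top coefficient of majority on $q-1$ bits (O'Donnell, 2014, Theorem 5.19).

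**Proposition 1 (Average error).** Take $R=4$ and $m$ even, so that there are $16m$ states. Features that approximate (1) for every $\chi$, with root mean square error at most $m^{-3/2}/8$ over $Y$, have dimension $D\ge\frac34\,3^m$.

*Proof.* The $3^m$ functions $\psi_\chi(Y)=\prod_j\chi_j(Y_j)$ are orthonormal. Projection onto their span sends (1) to $\theta_m\psi_\chi/2$, since each other term of its Fourier expansion omits some $Y_j$. So every $\psi_\chi$ is within $1/2$ of the projected feature space $E$. Hence $D\ge\dim E\ge\sum_\chi\|\mathrm{proj}_E\psi_\chi\|^2\ge\frac34\,3^m$. ∎

**Proposition 2 (Greedy actions).** For every $m$, there is a 2-decodable POMDP with two actions and $O(m^3)$ states with the following property. Suppose that for every reward some $w$ makes $\arg\max_a\langle\phi(o_0,a),w\rangle$ less than $1/(4m^3)$ suboptimal at every $o_0$, with ties broken toward a fixed action. Then $D\ge2^{\Omega(m)}$. Rewards paid only at the last step suffice.

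*Proof.* The agent observes a uniform $Y\in\{0,1\}^{m\times m^2}$, and the hidden state is $(i,j,Y_{ij})$ for uniform $(i,j)$. Rewards are indexed by $\chi\in\{0,1\}^{m\times m^2}$ and paid in a fully observed final state.

The first action *stop* earns $\frac12+\frac1{4m^3}$. The first action *go* reveals $i$. The agent then chooses between the rewards $\frac12$ and $\frac12+\frac12(m^{-2}-\chi_{ij}Y_{ij})$. Therefore

$$Q_0^*(Y,\mathrm{go})=\frac12+\frac1{2m^3}\sum_i\Big(1-\sum_j\chi_{ij}Y_{ij}\Big)_+ .$$

The two action values differ by at least $1/(4m^3)$, and *stop* is optimal exactly when $\bigwedge_i\bigvee_j(\chi_{ij}\wedge Y_{ij})$ holds. After adding a small constant to break ties, the difference of the two linear scores is a matrix of rank at most $D+1$ with this sign pattern. Every such matrix has rank $2^{\Omega(m)}$ (Razborov & Sherstov, 2010). ∎

Both propositions use an accuracy that shrinks with $d$. We next show that polynomial dimension is attainable at every fixed accuracy.

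## 4 Branching Latent Variable Representation

### 4.1 Linear Structure from Three Observations

**Horizon Elimination.** We start from the $L$-step Bellman equation of Zhang et al. (2024), keeping the maximizations inside the window.

- *The model enters through the next $L$ steps, and the reward through one bounded function of those steps.*

Fix $h$ and renumber steps $h+1,\dots,h+L$ as $1,\dots,L$, adding steps with zero reward if needed. For a function $g$ from windows to $[0,1]$ and an initial law $z_1\sim\beta$, define

$$F_g(\beta)=\mathbb E_{o_1}\max_{a_1}\cdots\mathbb E_{o_{L-1}}\max_{a_{L-1}}\mathbb E_{o_L}\,g(o_1,a_1,\dots,o_L).$$

Each expectation is conditional on the preceding observations and actions. Decodability gives

$$Q_h^*(x_h,a)=r_h(o_h,a)+F_g(\beta_h(x_h,a)),\qquad g=\sum_{i=1}^{L-1}r_{h+i}(o_i,a_i)+V^*_{h+L}.\tag{3}$$

We will represent $F_g$ for all $g$ at once. Each $F_g$ is a supremum, over policies, of linear functions with coefficients in $[0,1]$. It is therefore 1-Lipschitz in $\ell_1$.

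**Observation Elimination.** We approximate $F_g$ by a sampled lookahead tree (Kearns et al., 2002), with some of its randomness drawn in advance (Ng & Jordan, 2000).

- *If one observation is drawn in advance for each latent value, then latent values alone describe the tree.*

The root has $m$ children, which form level 1. A node at level $j<L-1$ has $m$ children for each action. A node at level $L-1$ has $m$ leaves. Thus there are $n=m^LA^{L-2}$ leaves.

For each node $v$ at level $j\in[L-1]$ and each $z\in[d]$, independently draw $o_{v,z}$ from the law of $o_j$ given $z_j=z$. Call this table $\omega$. Its law depends on neither $\beta$ nor $g$.

Now fill in the tree from the root. At a node $v$ of level $j$, draw $z_v$ from the law of $z_j$ under $\beta$, given the observations and actions above $v$. Assign $v$ the observation $o_{v,z_v}$. At each leaf, draw a fresh sample of $z_{L-1}$ from its posterior given the path $u=(o_1,a_1,\dots,o_{L-1})$.

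Let $\zeta_\ell\in[d]^L$ list the latent values along the path to leaf $\ell$, including the leaf's own. Define

$$\alpha_a(u,z)=\mathbb E[g(u,a,o_L)\mid z_{L-1}=z,\ o_{L-1},\ a_{L-1}=a].$$

This does not depend on $\beta$, because $(z_{L-1},o_{L-1})$ determines the conditional law of $s_{L-1}$. Fix $\eta\le1/2$ with $1/\eta$ an integer. At a leaf $\ell$ with path $u$ and sample $z$, write the vector $\alpha(u,z)$ rounded down to $\Sigma=\{0,\eta,\dots,1\}^A$. Call it $X_\ell$.

The construction separates $\beta$ from $g$. The symbol $X_\ell$ is a function of $(g,\omega,\ell,\zeta_\ell)$ only. The law of $\zeta$ given $\omega$ depends on $\beta$ but not on $g$.

Let $f:\Sigma^n\to[0,1]$ evaluate the tree. A node at level $L-1$ averages its leaf vectors and returns the largest coordinate. A higher node averages its children for each action and returns the largest average. The root averages its children.

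**Lemma 1.** If $m=A^{2L}/\eta^2$, then $|\mathbb E_\beta f(X)-F_g(\beta)|\le2\eta$ for all $\beta,g$.

**Degree Reduction.** The expectation $\mathbb E_\beta f(X)$ is linear in the law of the whole tree. Much less of that law is needed.

- *The value of the tree is nearly determined by its low-order marginals.*

Define

$$\mathsf k(\varepsilon)=\frac{A^{L/2-1}}{\varepsilon}\,\min\Big\{\sqrt A\,\Big(1+\frac{\ln(1/\varepsilon)}L\Big)^L,\ \frac{\ln A\,\ln(1/\varepsilon)}{\varepsilon}\Big\}.$$

**Lemma 2.** Some $P:\Sigma^n\to[0,1]$ of degree $k\le C^L\mathsf k(\eta)$ satisfies $\|P-f\|_\infty\le2\eta$.

Write $P=\sum_{|T|\le k}P_T$, where $T$ ranges over sets of leaves and $P_T$ depends only on $X_T$. Define

$$\Phi(\beta)(\omega,T,\zeta')=\mathbb P_\beta(\zeta_T=\zeta'\mid\omega),\qquad W_g(\omega,T,\zeta')=P_T\big(X_T(g,\omega,\zeta')\big).$$

Let the inner product average over $\omega$ and sum over $(T,\zeta')$. Then

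$$\langle\Phi(\beta),W_g\rangle=\mathbb E_\beta P(X),\qquad|\langle\Phi(\beta),W_g\rangle-F_g(\beta)|\le4\eta.\tag{4}$$

**Remark (Connection to latent variable representations).** Up to scale, $\Phi(\beta)$ is the density of the latent variable $(\omega,T,\zeta_T)$ with $T$ uniform. So (4) has the form that Zhang et al. (2024) sought. The single latent value is replaced by the latent values along $k$ branching rollouts.

### 4.2 Finite-Dimensional Features

The table $\omega$ still ranges over observations. It can be removed without any bound on the complexity of the rewards.

**Lemma 3.** Let $\mathcal B\subseteq\Delta_d$ and $B\ge1$. Suppose Hilbert space vectors with $\|\Phi(\beta)\|\le1$ and $\|W_g\|\le B$ approximate a family of functions $F_g$ on $\mathcal B$ within $\delta$. Then features of dimension $O(B^4\eta^{-4}d\ln(3/\eta))$ approximate the family within $\delta+3\eta$. The new features have norm at most $2$, and the new weights have norm at most $2B^2/\eta$.

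## 5 Theoretical Analysis

We now state the main results. The proofs are in Appendices B and C.

**Theorem 1 (Representation guarantee).**

$$D(d,A,L,\varepsilon)\le(dA/\varepsilon)^{C^L\mathsf k(\varepsilon)}.$$

The features have norm at most $2$, and the same expression bounds the norms of the weights. They approximate the $L$-step optimal backup $F_g$ of every function $g$ with values in $[0,1]$.

**Theorem 2 (Lower bound).** Let $\Lambda=A^{L/2-1}/\varepsilon$.

(a) If $\varepsilon\le c$ and $d\ge2^{\Lambda^C}$, then $D(d,A,L,\varepsilon)\ge d^{\,c\Lambda}$.

(b) If $\varepsilon\le c/\log_2^3\Lambda$ and $d\ge\Lambda^C$, then $D(d,A,L,\varepsilon)\ge d^{\,c\Lambda/\log_2^3\Lambda}$.

The hard models have $H=L$ and at most $d$ states. Their rewards depend only on a fully observed final state.

**Corollary 1.** For $\varepsilon\le c$, the exponent $e^*=\limsup_{d\to\infty}\ln D(d,A,L,\varepsilon)/\ln d$ satisfies $c\Lambda\le e^*\le C^L\mathsf k(\varepsilon)$. In particular:

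- For fixed $A,L$, it is $\tilde\Theta(1/\varepsilon)$.
- For fixed $L,\varepsilon$, it is $A^{L/2-1}$ up to a factor $O(\ln A)$.
- For fixed $\varepsilon$, it satisfies $\ln e^*=(L/2-1)\ln A+O(L+\ln\ln(2A))$.

Part (b) shows that the growth appears in small models. With two actions, $\varepsilon=L^{-4}$ and $2^{O(L)}$ states, one needs $2^{2^{\Omega(L)}}$ features.

Many action sequences do not by themselves force a large exponent. Without intermediate observations, $N$ sequences give $N$ linear functions of $\beta$, and $O(\ln N/\varepsilon^2)$ latent samples estimate them all. In our hard models the belief holds a locally decodable code. Each action sequence is an experiment that decodes a different part of the message.

**Theorem 3 (Features must depend on the model).** For every large $d$, there is a family of 2-decodable POMDPs with two actions and at most $d$ states that differ only in the emission at step 1. Any one feature map that approximates $Q_0^*$ within $1/80$ in all of them has dimension $2^{\Omega(d^{1/30})}$.

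These models have the same beliefs at step 0, so the bound covers every fixed function of the belief. Theorem 1 gives each of them its own representation of dimension $d^{O(1)}$.

**Remark (Kernels).** Infinite-dimensional features do not avoid Theorem 2. Choose one pair $(x,a)$ for each attained $\beta$ and apply Lemma 3. Unit-norm kernel features with error $\varepsilon/2$ and weight norm $B$ then give an $\varepsilon$-representation of dimension $\mathrm{poly}(B,d,1/\varepsilon)$.

## 6 Related Work

Sample-efficient learning is known for decodable POMDPs (Efroni et al., 2022) and for finite-memory policies (Uehara et al., 2022). Those analyses use the low rank of expected Bellman errors, which does not require linear values. Guo et al. (2023) allow uncertain beliefs and use one-step features with nonlinear value functions. Golowich et al. (2022) and Dobson et al. (2026) give quasipolynomial planners under assumptions on the sensor; the latter use "decodable" in a different sense. Zheng et al. (2026) study the limits of reward-independent low-rank representations in MDPs. We know of no earlier representation in our setting whose dimension is subexponential in $d$ and independent of $\mathcal O$.

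Our tools come from query and communication complexity. The passage from quantum algorithms to polynomials is due to Beals et al. (2001). Random projection was used to bound approximate rank by Lee & Shraibman (2009). Raat et al. (2026) give a quantum algorithm for game trees with chance nodes, with the square-root and $1/\varepsilon$ behavior that appears in Lemma 2. We prove the version we need, with vector-valued leaves and a constant loss per level at fixed accuracy. Its multiscale decomposition follows the idea of multilevel Monte Carlo (Giles, 2008).

Proposition 1 uses a standard orthogonality argument, as in Barron (1993). Lemma 7 is a form of the pattern matrix and block composition methods (Sherstov, 2011; Shi & Zhu, 2009). Decoding a polynomial along a random line goes back to Beaver & Feigenbaum (1990); see also Katz & Trevisan (2000).

## 7 Conclusion

Decodable POMDPs admit linear value representations of dimension polynomial in the latent size. The exponent must grow with the inverse accuracy and with the square root of the number of action sequences that precede the last decision of a window.

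Our two bounds on the exponent differ by $C^L$ times the minimum in $\mathsf k(\varepsilon)$. This factor contains the cost of the last decision, which we have not determined. Theorem 1 is an existence result and gives no efficient learning algorithm. The lower bounds concern linear critics and do not limit nonlinear ones.

## Appendix A. Technical Background

Let $\Sigma$ be finite, and let $K$ be a matrix indexed by $\mathcal U\times\mathcal V$ with $\mathcal U,\mathcal V\subseteq\Sigma^n$. Let $\gamma(K)$ be the least $M$ such that $K(X,X')=\langle u(X),v(X')\rangle$ for vectors of squared norm at most $M$. Let $\mathrm{Adv}(K)$ be the least $M$, possibly infinite, such that

$$K(X,X')=\sum_{i:X_i\ne X_i'}\langle u_i(X),v_i(X')\rangle,\qquad\sum_i\|u_i(X)\|^2\le M,\quad\sum_i\|v_i(X')\|^2\le M.$$

Write $\circ$ for the entrywise product. Direct sums, tensor products and rescaling of the vectors give four rules.

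- **(N1)** Both quantities are homogeneous and subadditive. They are unchanged by transposition or by adding zero rows and columns, and do not increase on submatrices.
- **(N2)** $\gamma(K\circ K')\le\gamma(K)\gamma(K')$ and $\mathrm{Adv}(K\circ K')\le\gamma(K)\mathrm{Adv}(K')$.
- **(N3)** For a matrix supported on blocks with disjoint rows and disjoint columns, each quantity is its maximum over the blocks.
- **(N4)** Separate bounds $M_1,M_2$ on the two families of vectors give $\mathrm{Adv}(K)\le\sqrt{M_1M_2}$.

**Fact 1** (Lee et al., 2011, Theorems 1.1 and 3.4). For disjoint $\mathcal U,\mathcal V$, the bounded-error quantum query complexity of distinguishing them is $\Theta(\mathrm{Adv}(\mathbf 1_{\mathcal U\times\mathcal V}))$. The constants are absolute.

**Fact 2** (Beals et al., 2001). The acceptance probability of a quantum algorithm with $q$ queries has degree at most $2q$ on all of $\Sigma^n$.

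**Fact 3** (Bernstein; see DeVore & Lorentz, 1993). A polynomial of degree $k\ge1$ approximates $|t|$ on $[-1,1]$ with uniform error at least $c/k$. If $Q$ has degree at most $k$ and $|Q|\le M$ on $[-1,1]$, then $|Q'(t)|\le kM/\sqrt{1-t^2}$ on $(-1,1)$. For complex $t$, it satisfies $|Q(t)|\le M(|t|+\sqrt{1+|t|^2})^k\le Me^{k|t|}$.

**Fact 4** (Nisan & Szegedy, 1994). Approximating OR on $\{0,1\}^N$ within $1/3$ requires degree $\Omega(\sqrt N)$.

**Fact 5** (Aaronson & Shi, 2004; Kutin, 2005; Ambainis, 2005). Fix $0\le a<b\le1$ and let $n$ be even. A function $[n]^n\to[0,1]$ that is at most $a$ on one-to-one inputs and at least $b$ on two-to-one inputs has degree $\Omega(n^{1/3})$.

**Fact 6** (Johnson–Lindenstrauss). Any $N$ vectors of norm at most one can be mapped to dimension $O(\delta^{-2}\ln(2N))$ with all inner products, including squared norms, preserved within $\delta$.

## Appendix B. Formal Proof of the Representation Guarantee

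### B.1 Sampling

*Proof of Lemma 1.* Rounding changes $f$ by at most $\eta$, so consider unrounded leaves. Let $V(u)$ be the optimal conditional expectation of $g$ after a path $u$. At level $L-1$,

$$V(u)=\max_a\sum_z\mathbb P_\beta(z_{L-1}=z\mid u)\,\alpha_a(u,z).$$

The row $o_{v,\cdot}$ of $\omega$ is independent of $z_v$ and of the ancestors of $v$. Hence, given a node's path, its children under each action receive independent observations with the correct conditional law.

Let $e_j$ be the supremum over paths of the conditional expected error $|f_v-V(u_v)|$ at level $j$. An average of $m$ independent variables in $[0,1]$ has expected deviation at most $m^{-1/2}$. Bounding the error of a maximum by the sum of the errors gives

$$e_{L-1}\le Am^{-1/2},\qquad e_j\le A(e_{j+1}+m^{-1/2}).$$

The error at the root is at most $e_1+m^{-1/2}\le m^{-1/2}\sum_{j=0}^{L-1}A^j\le\eta$. ∎

### B.2 Degree

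For $f:\Sigma^n\to[0,1]$ and $0<\delta\le1$, define

$$G_f(\delta)=\sup_t\ \mathrm{Adv}\big(\mathbf 1_{\{f\ge t+\delta\}\times\{f\le t\}}\big).$$

**Lemma 4 (Maxima).** If $f=\max_{a\le A}f_a$, then $G_f(\delta)\le\sqrt A\max_aG_{f_a}(\delta)$.

*Proof.* Fix $t$, let $M=\max_aG_{f_a}(\delta)$, and take optimal vectors for each $f_a$ in mutually orthogonal spaces. If $f(X)\ge t+\delta$, use the vectors of one $a$ with $f_a(X)\ge t+\delta$. If $f(X')\le t$, then every $f_a(X')\le t$, so use the sum of the vectors over all $a$. The bounds are $M$ and $AM$. Apply (N4). ∎

**Lemma 5 (Averages).** Let $0<\kappa\le1$, and let $f$ be an average of functions $f_i$ with values in $[0,1]$. If $G_{f_i}(\delta)\le M\delta^{-1-\kappa}$ for all $i,\delta$, then $G_f(\delta)\le2880\,\kappa^{-1}M\delta^{-1-\kappa}$ for all $\delta$.

*Proof.* Fix $\delta$ and choose $J$ with $18/\delta\le2^J<36/\delta$. We first decompose the matrix $\Delta_i(X,X')=f_i(X)-f_i(X')$.

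A *cell of scale $j$* is a set of pairs on which $p=\lfloor2^jf_i(X)\rfloor$ and $p'=\lfloor2^jf_i(X')\rfloor$ are fixed. Let $\mathcal N_j$ be the union of the cells with $|p-p'|\le1$. Then $\mathcal N_0$ contains all pairs and $\mathcal N_j\subseteq\mathcal N_{j-1}$. The difference $\mathcal N_{j-1}\setminus\mathcal N_j$ is a union of cells of scale $j$ with $|p-p'|\in\{2,3\}$.

On any cell, subtracting $p2^{-j}$ from both terms of $\Delta_i$ shows that $\gamma(\Delta_i)\le(|p-p'|+2)2^{-j}$ there. If $|p-p'|\ge2$, the two ranges of values are separated by at least $2^{-j}$. The all-ones matrix of that cell then has $\mathrm{Adv}\le G_{f_i}(2^{-j})$. Cells with the same $p-p'$ have disjoint rows and columns. By (N1)–(N3),

$$\mathrm{Adv}(\Delta_i\circ\mathbf 1_{\mathcal N_{j-1}\setminus\mathcal N_j})\le20M2^{j\kappa},\qquad\gamma(\Delta_i\circ\mathbf 1_{\mathcal N_J})\le9\cdot2^{-J}\le\delta/2.$$

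Sum over $1\le j\le J$, use $1-2^{-\kappa}\ge\kappa/2$, and average over $i$. This gives

$$f(X)-f(X')=K(X,X')+E(X,X'),\qquad\mathrm{Adv}(K)\le1440\,\kappa^{-1}M\delta^{-\kappa},\quad\gamma(E)\le\delta/2.$$

Now restrict to $\{f\ge t+\delta\}\times\{f\le t\}$, and put $t'=t+\delta/2$. The matrix

$$U(X,X')=\frac1{f(X)-f(X')}=\int_0^\infty e^{-s(f(X)-t')}\,e^{-s(t'-f(X'))}\,ds$$

has $\gamma(U)\le1/\delta$. Since $\mathbf 1=U\circ K+(U\circ E)\circ\mathbf 1$, we get

$$\mathrm{Adv}(\mathbf 1)\le\mathrm{Adv}(K)/\delta+\tfrac12\mathrm{Adv}(\mathbf 1).$$

The left side is finite by Fact 1. Rearranging proves the claim. ∎

*Proof of Lemma 2.* We bound $G_{f_v}$ for a node $v$ at level 1 in two ways.

First, one coordinate of one leaf has $G\le1$: take $u_\ell=v_\ell=1$ at that leaf and zero elsewhere. Applying Lemmas 5 and 4 alternately, $L-1$ times each, gives

$$G_{f_v}(\eta)\le(C\sqrt A/\kappa)^{L-1}\eta^{-1-\kappa}.$$

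Take $\kappa=L/(L+\ln(1/\eta))$, so that $\eta^{-\kappa}\le e^L$ and $\ln(1/\eta)\le L/\kappa$.

Second, consider a node at level $L-1$. By Hoeffding's inequality, $O(\delta^{-2}\ln A)$ random leaves estimate all $A$ of its averages within $\delta/3$, with probability at least $2/3$. Fact 1 gives $G(\delta)\le C\delta^{-2}\ln A$ at that node. Applying both lemmas $L-2$ times with $\kappa=1$ gives $G_{f_v}(\eta)\le C^LA^{L/2-1}\eta^{-2}\ln A$.

Together these show $G_{f_v}(\eta)\ln(1/\eta)\le C^L\mathsf k(\eta)$. Apply Fact 1, reduce the error to $\eta$ by repetition, and apply Fact 2. For each $t\in\{0,\eta,\dots,1-\eta\}$, we obtain $P_{v,t}:\Sigma^n\to[0,1]$ of degree at most $C^L\mathsf k(\eta)$. It is at least $1-\eta$ when $f_v\ge t+\eta$, and at most $\eta$ when $f_v\le t$.

For any input, at most one $t$ satisfies neither condition. So $\eta\sum_tP_{v,t}$ is within $2\eta$ of $f_v$. Let $P$ be the average of these functions over $v$. ∎

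### B.3 Dimension

*Proof of Lemma 3.* Choose an $\eta$-net $\beta_1,\dots,\beta_N$ of $\mathcal B$ in $\ell_1$, with $N\le(3/\eta)^d$. Put $\Phi_i=\Phi(\beta_i)$. Fact 6 gives vectors $\phi_i$ of the stated dimension that preserve all inner products within $\eta^2/B^2$. They do not depend on $g$.

Fix $g$ and run the perceptron iteration from $W'=0$. While some $i$ has $|\langle\Phi_i,W_g-W'\rangle|>\eta$, add $\pm\eta\Phi_i$ to $W'$, with the sign of that inner product. Each update lowers $\|W_g-W'\|^2$ by at least $\eta^2$. So the iteration stops at some $W'=\sum_jc_j\Phi_j$ with $\|c\|_1\le B^2/\eta$.

For $w=\sum_jc_j\phi_j$, we have $|\langle\phi_i,w\rangle-\langle\Phi_i,W_g\rangle|\le2\eta$ for all $i$. Assign each $\beta$ the vector of a nearest net point. The Lipschitz property of $F_g$ adds at most $\eta$. The norm bounds follow from $\|\phi_i\|^2\le2$. ∎

*Proof of Theorem 1.* Take $1/\eta=\lceil8/\varepsilon\rceil$, so that $\mathsf k(\eta)\le C^L\mathsf k(\varepsilon)$. Fix $X^0\in\Sigma^n$ and use the decomposition

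$$P_T(X_T)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}P\big(X_{T'},X^0_{[n]\setminus T'}\big).$$

By inclusion–exclusion these functions sum to $P$. They vanish for $|T|>k$, because a function of $k$ coordinates ignores some coordinate of $T$. The others are bounded by $2^k$.

There are at most $(n+1)^k$ sets $T$, each with at most $d^{Lk}$ labels $\zeta'$. Hence

$$\|\Phi(\beta)\|^2\le(n+1)^k,\qquad\|W_g\|^2\le\big(4(n+1)d^L\big)^k.$$

Since $\ln(n+1)=O(L^2\ln(A/\varepsilon))$, rescaling gives $\|\Phi\|\le1$ and $\|W_g\|\le B=(dA/\varepsilon)^{O(L^2k)}$. By (4) and Lemma 3, the final error is at most $7\eta\le\varepsilon$. Absorb $L^2$ into $C^L$, and apply (3) at each step $h$. ∎

## Appendix C. Formal Proofs of the Lower Bounds

### C.1 Technical Lemmas

**Lemma 6 (Degree of a maximum of averages).** Let $\delta\le c$, $N\ge2$ and $m\ge N/\delta^2$. Approximating $\max_{i\le N}\frac1m\sum_jX_{ij}$ on $\{\pm1\}^{N\times m}$ within $2\delta$ requires degree at least $c\sqrt N/\delta$. For $m\ge1/\delta^2$, approximating $|\frac1m\sum_jX_j|$ within $2\delta$ requires degree at least $c/\delta$.

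*Proof.* Take a multilinear approximant of degree at most $k$, and average it over independent bits with $\mathbb EX_{ij}=t_i$. The largest deviation of the $N$ averages has expectation at most $\sqrt{N/m}\le\delta$. We obtain a polynomial $P$ of degree at most $k$ within $\rho=3\delta$ of $\max_it_i$ on $[-1,1]^N$. The same argument and Fact 3 prove the second claim. Restricting $P$ to $(t,-t,-1,\dots,-1)$ shows that $k\rho\ge c$.

For $u\in\{0,1\}^N$, put

$$Q_u(t)=\frac{P(tu)-P(0)}t=\sum_{j\ge0}P_{j+1}(u)\,t^j,$$

where $P_j$ is the homogeneous part of degree $j$. On $[-1,1]$ we have $|Q_u(t)|\le1+2\rho/|t|$. This is at most $1+8k\rho$ when $|t|\ge1/(4k)$.

Let $M_u$ be the maximum of $|Q_u|$ on $[-1,1]$. Fact 3 gives $|Q_u'|\le2kM_u$ for $|t|\le1/(4k)$. Hence $M_u\le1+8k\rho+M_u/2$, that is, $M_u\le2+16k\rho$.

Take $r=12\rho\le1$. Then $|Q_u(r)-\mathrm{OR}(u)|\le2\rho/r=1/6$. Cauchy's estimate on the circle of radius $2r$, with Fact 3, gives

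$$|P_{j+1}(u)|\,r^j\le(2+16k\rho)\,e^{24k\rho}\,2^{-j}.$$

So the terms beyond some $J=O(1+k\rho)$ sum to at most $1/6$ for every $u$. The remaining terms form a polynomial in $u$ of degree at most $J+1$ that approximates OR within $1/3$. Fact 4 gives $\sqrt N=O(1+k\rho)=O(k\rho)$. ∎

**Lemma 7 (From degree to rank).** Let $\mathbb K$ be a finite field of characteristic 2, let $0<\delta\le1$, and let $k\ge1$ be an integer. Suppose no function of degree below $k$ approximates $f:\mathbb K^n\to[-1,1]$ within $2\delta$. Let $R=|\mathbb K|^b$ satisfy $R-1\ge(2n|\mathbb K|)^4$. Define

$$M(Y,\chi)=f(\langle\chi_1,Y_1\rangle,\dots,\langle\chi_n,Y_n\rangle),\qquad Y_j\in\mathbb K^b,\quad\chi_j\in\mathbb K^b\setminus\{0\}.$$

Every matrix $M'$ within $\delta$ of $M$ entrywise has rank at least $\frac{\delta^2}4(R-1)^{k/2}$.

*Proof.* All expectations are uniform. Linear programming duality gives a function $\psi$ on $\mathbb K^n$ with $\mathbb E|\psi|=1$ and $\mathbb E[\psi f]>2\delta$, orthogonal to all functions of degree below $k$. Its Fourier expansion is $\psi(X)=\sum_uc_u(-1)^{\mathrm{Tr}(u\cdot X)}$. Here $|c_u|\le1$, and only vectors $u$ with at least $k$ nonzero entries occur.

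Define $\Psi$ from $\psi$ as $M$ is defined from $f$. For each $\chi$, the $n$ inner products are independent and uniform. Thus $\mathbb E|\Psi|=1$ and $\mathbb E[\Psi M']>\delta$.

Let $\|\cdot\|$ be the spectral norm divided by the square root of the number of entries. For $u_j\ne0$, the $R\times(R-1)$ matrix $(-1)^{\mathrm{Tr}(u_j\langle\chi_j,Y_j\rangle)}$ has orthogonal columns, so its norm is $(R-1)^{-1/2}$. For $u_j=0$ its norm is 1. The norm is multiplicative under tensor products, so

$$\|\Psi\|\le\sum_{t\ge k}(n|\mathbb K|)^t(R-1)^{-t/2}\le(R-1)^{-k/4}.$$

The trace norm is at most the square root of the rank times the Frobenius norm. Since the entries of $M'$ are bounded by 2, we get $\delta<\mathbb E[\Psi M']\le2\|\Psi\|\sqrt{\mathrm{rank}\,M'}$. ∎

### C.2 Proof of Theorem 2

First let $L\ge3$. Put $N=A^{L-2}$, $m=\lceil N/\varepsilon^2\rceil$ and $n=Nm\le2\Lambda^4$.

**The code.** Choose $q\equiv2\pmod4$ and $\nu$ with $\binom{\nu+q-1}{\nu}\ge n$. Then $\theta_q>0$ by (2). Let $\mathbb F$ be a field of characteristic 2 with $q<|\mathbb F|\le2q$, and let $R=|\mathbb F|^b$.

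A codeword is a map $y:\mathbb F^\nu\to\mathbb F^b$ whose coordinates are polynomials of total degree below $q$. These polynomial functions form a space of dimension $\binom{\nu+q-1}{\nu}$. So there are points $p_{ij}$, for $i\in[N]$ and $j\in[m]$, at which evaluation is linearly independent. The message $Y_{ij}=y(p_{ij})$ can therefore be arbitrary.

Fix distinct nonzero $t_1,\dots,t_q\in\mathbb F$. Lagrange interpolation gives constants $\lambda_e$ such that, for all codewords $y$ and all $p,v\in\mathbb F^\nu$,

$$y(p)=\sum_{e=1}^q\lambda_e\,y(p+t_ev).\tag{5}$$

**The POMDP.**

1. The observation $o_0$ is a uniform codeword $y$. The hidden state is $(u,y(u))$ for an independent uniform $u\in\mathbb F^\nu$. Action $a_0$ has no effect.
2. Observations $o_1,\dots,o_{L-2}$ are blank. The state records $a_1,\dots,a_{L-2}$, which specify an index $i\in[N]$.
3. On entering step $L-1$, the model draws independent uniform $j\in[m]$, $e\in[q]$ and $\sigma\in\{\pm1\}$. It sets $v=(u-p_{ij})/t_e$. The new state is $(i,j,v,e,y(u),\sigma)$.
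4. This state emits $(i,j,v,\sigma_1,\dots,\sigma_q)$. The signs are uniform subject to $\sigma_e=\sigma$ and $\prod_{e'}\sigma_{e'}=1$.
5. Action $a_{L-1}$ is read as a sign $a$ through a fixed surjection $\mathcal A\to\{\pm1\}$. The final state is $(i,j,\lambda_ey(u),a\sigma)$, and it is observed.

Up to step $L-1$ the window is the entire history, and at step $L$ the state is observed. So the model is $L$-decodable. It has at most $S_0R$ states, where $S_0=2(L+1)nq|\mathbb F|^\nu$.

For nontrivial additive characters $\chi_{ij}:\mathbb F^b\to\{\pm1\}$, pay $(1+\sigma'\chi_{ij}(w))/2$ in the final state $(i,j,w,\sigma')$.

**The value.** Fix $y$ and $i$. Since $u$ is uniform, $v$ is uniform and independent of $(j,e)$. Given $(j,v,e)$, the emitted sign vector is uniform among those with product 1. Hence the posterior of $e$ at step $L-1$ is uniform. Put

$$\xi_e=\sigma_e\,\chi_{ij}\big(\lambda_e\,y(p_{ij}+t_ev)\big).$$

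The best final action earns $\frac12+\frac12|\frac1q\sum_e\xi_e|$.

By (5), given $(j,v)$, the vector $\xi$ is uniform subject to $\prod_e\xi_e=X_{ij}:=\chi_{ij}(Y_{ij})$. This law has density $1+X_{ij}\prod_e\xi_e$ with respect to uniform signs. So the conditional mean of $|\frac1q\sum_e\xi_e|$ is $c_q+\theta_qX_{ij}$, where $c_q$ depends only on $q$. Averaging over $j$ and optimizing over $i$ gives

$$Q_0^*(y,a_0)=\frac{1+c_q}2+\frac{\theta_q}2\,\max_{i\le N}\frac1m\sum_{j=1}^m\chi_{ij}(Y_{ij}).\tag{6}$$

**The rank.** Choose one codeword for each message, and put $\delta=2\varepsilon/\theta_q\ge\varepsilon$. An $\varepsilon$-representation of dimension $D$ gives a matrix of rank at most $D+1$ within $\delta$ of the maximum in (6). Suppose that $\delta\le c$ and $R-1\ge(4n)^4$. Apply Lemma 6, and then Lemma 7 with $\mathbb K=\mathbb F_2$, viewing $\mathbb F^b$ as a vector space over $\mathbb F_2$. We get

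$$D+1\ge\frac{\varepsilon^2}4(R-1)^{k/2}\quad\text{for an integer }k\ge\max\{1,c\,\theta_q\Lambda\}.$$

Take the largest $b$ with $S_0R\le d$. If $d\ge(S_0|\mathbb F|n/\varepsilon)^C$, then $R-1\ge\sqrt d\ge(4n)^4$ and $\varepsilon^2/4\ge2d^{-1/8}$. It follows that $D\ge d^{k/8}$.

**The parameters.** For (a), take $q=2$ and $\nu=n$. Then $\theta_q=1/2$ and $S_0\le2^{\Lambda^{O(1)}}$.

For (b), put $\ell=\lceil\log_2(2\Lambda^4)\rceil$ and $\nu=\lceil\ell/\log_2\ell\rceil\le\ell$. Let $q$ be the least integer at least $\ell^2$ that is $2$ modulo $4$. Then

$$\binom{\nu+q-1}{\nu}\ge(q/\nu)^\nu\ge\ell^\nu\ge n,\qquad|\mathbb F|^\nu=2^{O(\ell)}.$$

Also $L\le2+2\log_2\Lambda$. Hence $S_0=\Lambda^{O(1)}$, and (2) gives $\theta_q\ge c/\log_2^3\Lambda$. In both parts, the hypothesis on $\varepsilon$ ensures $\delta\le c$.

Finally let $L=2$. Use Example 1 with $n=m=\lceil1/\varepsilon^2\rceil$, reading actions as signs. Equation (1) replaces (6), and the second claim of Lemma 6 gives $k\ge c/\varepsilon=c\Lambda$. The rank argument applies with $\delta=2\varepsilon$, $\mathbb F=\mathbb F_2$ and $S_0=4m$. This proves both parts. ∎

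### C.3 Proof of Theorem 3

Let $n\ge32$ be the largest power of two with $3n^{10}\le d$, and let $\mathbb K$ be the field with $n$ elements. The observation $o_0$ is a uniform $Y\in(\mathbb K^9)^n$. With probability $1/2$, the hidden state is an *item* $(j,Y_j)$ with $j$ uniform. Otherwise it is a uniform *marker* $t\in\mathbb K$. The state is copied to step 1 under either action.

The model indexed by $\chi\in(\mathbb K^9\setminus\{0\})^n$ emits $\langle\chi_j,Y_j\rangle$ from an item at step 1, and emits $t$ from a marker. The agent may then pass and earn $1/2$. It may instead bet, earning 1 on a marker and 0 on an item. The reward is paid in one of three observed final states. Each model is 2-decodable and has at most $3n^{10}$ states.

Let $X_j=\langle\chi_j,Y_j\rangle$, and let $f(X)$ be the fraction of $\mathbb K$ missed by $X_1,\dots,X_n$. Then

$$Q_0^*(Y,a_0)=\frac12+\frac1{4n}\sum_{t\in\mathbb K}\big(1-|\{j:X_j=t\}|\big)_+=\frac12+\frac{f(X)}4.$$

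The function $f$ equals $0$ on one-to-one inputs and $1/2$ on two-to-one inputs. If $P$ approximates it within $1/10$, then $(P+0.1)/1.2$ satisfies Fact 5 with $a=1/6$ and $b=5/12$. So $P$ has degree $\Omega(n^{1/3})$.

A common feature map with error $1/80$ gives a matrix of rank at most $D+1$ within $1/20$ of $f(X)$. Lemma 7 applies with $\delta=1/20$ and $R=n^9$. It gives $D\ge2^{\Omega(n^{1/3})}=2^{\Omega(d^{1/30})}$. ∎
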